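\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fl}{\mathrm{fl}}

\begin{document}

\title{\bf Moment comparisons and Sudakov inequalities\\ for isotropic vectors with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an isotropic random vector in $\R^n$ that satisfies the Poincar\'e inequality with constant $\psi^2$, and let $G$ be standard Gaussian. Without assuming log-concavity, we prove that for every gauge $\phi$ and every $q\ge1$,
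$$\|\phi(G)\|_q\le C\psi\sqrt{\ln(en)+q}\;\|\phi(X)\|_q .$$
The factor has the optimal order for all $n$, $q$ and $\psi\ge2$. The same computation gives the opposite inequality. Thus the moment comparison of Hmadi and Liakopoulos, and the $L_2$-Sudakov estimate that it implies, extend to all isotropic vectors with a spectral gap. For isotropic log-concave vectors and norms, we also extend the comparison to the negative orders $-q$, $1\le q<n$. There the factor is $C\sqrt{\ln(en/q)}$, which is optimal for $q\le n/2$.
\end{abstract}

\section{Introduction}

A lower bound for the norms of a random vector in terms of Gaussian norms allows one to transfer Sudakov's minoration, and many estimates of convex geometry, from the Gaussian setting. For isotropic log-concave vectors such bounds are now known in sharp form at all moment orders $q\ge1$. This paper addresses two questions. The first is whether log-concavity is needed, or whether a spectral gap suffices. The second is what the comparison becomes at negative orders, where small ball probabilities govern the moments.

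Throughout, $G$ is a standard Gaussian vector in $\R^n$, and a gauge is a convex, positively homogeneous function $\phi:\R^n\to[0,\infty)$. We write $\psi(X)$ for the square root of the Poincar\'e constant of $X$. For isotropic log-concave $X$, the expectations $\E\phi(X)$ and $\E\phi(G)$ agree up to a factor $C\sqrt{\ln(en)}$. This combines the upper estimate of Eldan and Lehec~\cite{EL}, the reverse estimate of Bizeul and Klartag~\cite{BK} and Letwin's third moment bound~\cite{Let}; see also Bizeul~\cite{Biz}. From it, Hmadi and Liakopoulos~\cite[Theorem~1.1]{HL} deduced that, for such $X$ and all $q\ge1$,
\begin{equation}\label{eq:HL}
\|\phi(G)\|_q\le C\sqrt{\ln(en)+q}\,\|\phi(X)\|_q,\qquad
\|\phi(X)\|_q\le C\bigl(\sqrt{\ln(en)}+\psi(X)\sqrt q\bigr)\|\phi(G)\|_q .
\end{equation}
The Kannan--Lov\'asz--Simonovits (KLS) conjecture has since been proved; see Bizeul, Klartag and Lehec~\cite{BKL}, who build on a criterion of Song and Zhang. Hence $\psi(X)\le C$ in~\eqref{eq:HL}, and both factors have the optimal order. Zhang's theorem on weak and strong moments~\cite{Zh} also removes $\psi(X)$. Most recently, Brazitikos~\cite{Br} extended the first moment comparison to convex Lipschitz functions and to sums of conditionally log-concave vectors.

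Our main result has no convexity hypothesis on the law of $X$, which need not even have a density. For a nonzero gauge with Euclidean Lipschitz constant $b$, put $k_*(\phi)=(\E\phi(G)/b)^2\le n$.

\begin{theorem}\label{th:main}
Let $X$ be an isotropic random vector in $\R^n$ with $\psi=\psi(X)<\infty$, and let $\phi$ be a nonzero gauge.
\begin{enumerate}
\item[{\rm (i)}] For every $q\ge1$,
$$\|\phi(G)\|_q\le C\psi\sqrt{\ln(en)+q}\;\E\phi(X)\le C\psi\sqrt{\ln(en)+q}\;\|\phi(X)\|_q .$$
\item[{\rm (ii)}] For every $q\ge1$,
$$\|\phi(X)\|_q\le C\psi\sqrt{\ln(en)+q}\;\|\phi(G)\|_q .$$
\item[{\rm (iii)}] In both estimates, $\ln(en)$ may be replaced by $\ln\bigl(e\psi^2n/k_*(\phi)\bigr)$.
\end{enumerate}
\end{theorem}

The contribution is the reverse inequality~(i). Part~(ii) comes out of the same computation and is recorded to make the statement two-sided. The factor in~(i) is sharp in all three parameters: for all $n,q\ge1$ and $\Psi\ge2$, the supremum of $\|\phi(G)\|_q/\|\phi(X)\|_q$ over nonzero gauges and isotropic $X$ with $\psi(X)\le\Psi$ has order $\Psi\sqrt{\ln(en)+q}$.

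By the KLS theorem, Theorem~\ref{th:main} contains~\eqref{eq:HL}. It also covers, for instance, isotropic images of Gaussian or isotropic log-concave vectors of any dimension under maps with bounded Lipschitz constant. Proposition~\ref{prop:discrete} gives a version for vectors that acquire a spectral gap only after Gaussian smoothing, which includes discrete examples.

Theorem~\ref{th:main} is derived from a comparison for convex functions with an exponentially small error.

\begin{theorem}\label{th:convex}
Let $X$ be isotropic in $\R^n$ with $\psi=\psi(X)<\infty$. For an integer $m\ge1$ put
\begin{equation}\label{eq:eta}
\eta_m=\min\{\sqrt n,\,n/\psi\}\,e^{-m}.
\end{equation}
Then every convex $b$-Lipschitz function $f:\R^n\to\R$ satisfies
$$\E f\Bigl(\frac{G}{66\psi\sqrt m}\Bigr)-b\eta_m\le\E f(X)\le\E f\bigl(22\psi\sqrt m\,G\bigr)+b\eta_m .$$
\end{theorem}

For log-concave $X$ this is, up to constants, contained in~\cite[Corollary~1.3]{Br}, which is the closest earlier result. That corollary also yields the log-concave case of Theorem~\ref{th:main}(iii). We do not extend the couplings or the results on mixtures of~\cite{Br}.

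The proofs in~\cite{EL,BK,Br} use log-concavity to control the conditional laws of $X$ given Gaussian observations, through their third moments or through the Brascamp--Lieb inequality. A Poincar\'e inequality for $X$ gives no such uniform control, and our argument does not condition $X$ at all. For a smoothed convex function $g$, we expand $\E\langle X,\nabla g(X)\rangle$ in the cumulants of $X$. Gaussian integration by parts turns the expansion into the pairing of a positive semidefinite Hessian with a matrix polynomial in the smoothing variable. This matrix is close to the identity, up to an exponentially small error. Convexity then removes the smoothing.

\medskip

The first application is to Sudakov minoration. Let $N(T,\varepsilon B_2^n)$ be the number of Euclidean balls of radius $\varepsilon$ needed to cover $T$. As in~\cite{HL}, let $C_X$ denote the best constant in the inequality
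$$\varepsilon\sqrt{\ln N(T,\varepsilon B_2^n)}\le C_X\,\E\sup_{t\in T}\langle t,X\rangle,$$
required for all nonempty bounded $T\subseteq\R^n$ and all $\varepsilon>0$.

\begin{corollary}\label{cor:Sudakov}
Every isotropic $X$ in $\R^n$ satisfies $C_X\le C\psi(X)\sqrt{\ln(en)}$. For $\Psi\ge2$, the supremum of $C_X$ over isotropic $X$ with $\psi(X)\le\Psi$ has order $\Psi\sqrt{\ln(en)}$.
\end{corollary}

The second application returns to log-concave vectors and concerns the orders not covered by~\eqref{eq:HL}. For a positive random variable $\xi$, write $\|\xi\|_{-q}=(\E\xi^{-q})^{-1/q}$.

\begin{theorem}\label{th:negative}
Let $X$ be isotropic and log-concave in $\R^n$.
\begin{enumerate}
\item[{\rm (i)}] For every origin symmetric convex body $K$ and every $\lambda\ge C$,
\begin{align}
\PP\{X\in\lambda K\}&\ge\exp\bigl(-ne^{-c\lambda^2}\bigr)\,\PP\{G\in K\},\label{eq:ball1}\\
\PP\{G\in\lambda K\}&\ge\exp\bigl(-ne^{-c\lambda^2}\bigr)\,\PP\{X\in K\}.\label{eq:ball2}
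\end{align}
\item[{\rm (ii)}] For every norm $\phi$ and every $1\le q<n$,
$$\frac{c}{\sqrt{\ln(en/q)}}\,\|\phi(G)\|_{-q}\le\|\phi(X)\|_{-q}\le C\sqrt{\ln(en/q)}\,\|\phi(G)\|_{-q}.$$
\end{enumerate}
\end{theorem}

Both factors in~(ii) have the optimal order for $q\le n/2$. The probabilities in~(i) appear to the first power, however small they are, and this is what permits a comparison of moments of the same order. For the Euclidean norm, the link between negative moments and the slicing problem is due to Dafnis and Paouris~\cite{DP}. Letting $K$ shrink to the origin in~\eqref{eq:ball2} gives back the slicing theorem of Klartag and Lehec~\cite{KL}, which is an input to our proof. Factors of the form $\sqrt{\ln(en/k)}$ occur in the estimates for mean projection volumes of Paouris and Pathak~\cite{PP} and of Brazitikos~\cite{Br}.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:stein} contains the cumulant expansion. Theorems~\ref{th:convex} and~\ref{th:main} and Corollary~\ref{cor:Sudakov} are proved in Section~\ref{sec:moments}, and Theorem~\ref{th:negative} in Section~\ref{sec:negative}.

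\section{Notation and preliminary results}\label{sec:prelim}

The letters $c,C,C_0,\ldots$ stand for positive absolute constants whose values may vary. A random vector is isotropic if it has mean zero and covariance matrix $I$. The law of $G$ is $\gamma$, and $G$ is always independent of $X$.

Let $\psi(X)$ be the least constant such that
$$\operatorname{Var}f(X)\le\psi(X)^2\,\E|\nabla f(X)|^2$$
for all $C^1$ functions with $f(X)\in L_2$. Testing linear functions shows that $\psi(X)\ge1$ for isotropic $X$. If $\psi(X)<\infty$, then $|X|$ has a finite exponential moment, and every $b$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:conc}
\|f(X)-\E f(X)\|_q\le C\psi(X)\,qb,\qquad q\ge1 .
\end{equation}
The Poincar\'e inequality tensorizes and passes to Lipschitz images, and a standard exponential variable has $\psi=2$. See~\cite[Chapter~4]{BGL} for these facts.

For a tensor $T$ we write $|T|$ for the Hilbert--Schmidt norm. If $T$ is symmetric and $S$ has lower order, then $T(S)$ is the contraction of $T$ with $S$. A symmetric tensor of order $d\ge2$ defines operators $(\R^n)^{\otimes k}\to(\R^n)^{\otimes(d-k)}$ for $1\le k\le d-1$, called its flattenings. The largest of their operator norms is denoted by $\|T\|_{\fl}$.

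The symmetric Hermite tensors $H_k$ are defined by
$e^{\langle\theta,x\rangle-|\theta|^2/2}=\sum_k\langle H_k(x),\theta^{\otimes k}\rangle/k!$.
Put $u_t(x)=\E u(x+\sqrt tG)$. For bounded measurable $u$,
\begin{equation}\label{eq:hermite}
\nabla^ku_t(x)=t^{-k/2}\,\E\bigl[u(x+\sqrt tG)H_k(G)\bigr].
\end{equation}
Bessel's inequality gives $|\E[v(G)H_k(G)]|^2\le k!\,\E v(G)^2$. Applying this to the partial derivatives of a $1$-Lipschitz function $f$ and summing, we get
\begin{equation}\label{eq:derivatives}
|\nabla^{k+1}f_t(x)|^2\le k!\,t^{-k},\qquad x\in\R^n,\ k\ge0 .
\end{equation}
If $f$ is convex, then $r\mapsto\E f(rG)$ is even and convex, so it is nondecreasing on $[0,\infty)$.

The next lemma follows the argument of~\cite[Section~3]{HL}, with a fourth moment bound in place of Borell's lemma.

\begin{lemma}\label{lem:gauge}
Let $\phi$ be a gauge with Lipschitz constant $b$, and let $q\ge1$. Then
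\begin{equation}\label{eq:gauss}
b\le\sqrt{2\pi}\,\E\phi(G),\qquad c\sqrt q\,b\le\|\phi(G)\|_q\le\E\phi(G)+C\sqrt q\,b .
\end{equation}
If $X$ is isotropic and $A=\sup_{|\theta|=1}\E\langle X,\theta\rangle^4<\infty$, then $b\le2\sqrt A\,\E\phi(X)$. Moreover, $A\le5\psi(X)^2$.
\end{lemma}

\begin{proof}
Since $\phi$ is a nonnegative support function, there is a unit vector $\theta$ with $\phi(x)\ge b\langle x,\theta\rangle_+$ for all $x$. This and Gaussian concentration give~\eqref{eq:gauss}. For $\xi=\langle X,\theta\rangle$, H\"older's inequality gives $1=\E\xi^2\le(\E|\xi|)^{2/3}A^{1/3}$. Hence $\E\xi_+=\frac12\E|\xi|\ge1/(2\sqrt A)$. Finally, in every unit direction, $\E\xi^4=1+\operatorname{Var}(\xi^2)\le1+4\psi(X)^2$.
\end{proof}

The following three theorems are used only in Section~\ref{sec:negative}.

\begin{lemma}\label{lem:external}
\begin{enumerate}
\item[{\rm (1)}] {\rm (KLS, \cite[Theorem~1.1]{BKL})} Every isotropic log-concave vector satisfies $\psi(X)\le C_0$.
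\item[{\rm (2)}] {\rm (Slicing, \cite{KL})} The density of an isotropic log-concave vector in $\R^d$ is at most $C^d$.
\item[{\rm (3)}] {\rm (Caffarelli, \cite{Caf})} For every convex body $D$, the normalized restriction of $\gamma$ to $D$ is the image of $\gamma$ under a $1$-Lipschitz map that is the gradient of a convex function.
\end{enumerate}
\end{lemma}

\section{Cumulants and an approximate Stein identity}\label{sec:stein}

In this section $X$ is isotropic and $\psi=\psi(X)<\infty$. We begin with two auxiliary estimates, for which no novelty is claimed. Iterating the Poincar\'e inequality along centered derivatives is a familiar device; see, for example,~\cite{AW}. For log-concave measures, a bound on the flattening of the cumulants that separates one index is a main step in~\cite{BKL}. Lemma~\ref{lem:chaos} is a form of the iterated noncommutative Khintchine inequality~\cite{HP,BLNH}. We include proofs because the dependence on the order and on $\psi$ matters.

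The function $\Lambda(\theta)=\ln\E e^{\langle\theta,X\rangle}$ is analytic near the origin. Let $\kappa_d=\nabla^d\Lambda(0)$ be the cumulant tensors, so that $\kappa_2=I$. The Appell polynomials $A_k$, with values in the symmetric tensors of order $k$, are defined by
\begin{equation}\label{eq:appell}
e^{\langle\theta,x\rangle-\Lambda(\theta)}=\sum_{k\ge0}\langle A_k(x),\theta^{\otimes k}\rangle .
\end{equation}
Thus $A_0=1$ and $A_1(x)=x$. The left hand side of~\eqref{eq:appell} is multiplied by $\theta_i$ when differentiated in $x_i$. At $x=X$ it has mean $1$, and its product with $X_i$ has mean $\partial_i\Lambda(\theta)$. Comparing coefficients, for $k\ge1$ and symmetric $T$ of order $k$ we obtain
\begin{equation}\label{eq:rules}
\partial_i\langle T,A_k\rangle=\langle T(e_i),A_{k-1}\rangle,\qquad
\E A_k(X)=0,\qquad
\E[X_iA_k(X)]=\frac{\kappa_{k+1}(e_i)}{k!}.
\end{equation}

\begin{lemma}\label{lem:cumulants}
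For every $d\ge2$ we have $\|\kappa_d\|_{\fl}\le(d-1)!\,\psi^{d-2}$.
\end{lemma}

\begin{proof}
We first observe that $\|\langle T,A_k(X)\rangle\|_2\le\psi^{k-1}|T|$ for $k\ge1$. For $k=1$ this is isotropy. For symmetric $T$ it follows by induction from the Poincar\'e inequality and~\eqref{eq:rules}, and for general $T$ by symmetrization. Therefore the operator
$$D_{jk}=\E[A_j(X)\otimes A_k(X)]:(\R^n)^{\otimes k}\to(\R^n)^{\otimes j}$$
has norm at most $\psi^{j+k-2}$ for $j,k\ge1$.

Multiplying two copies of~\eqref{eq:appell} and taking expectations gives, for small $u,v$,
$$e^{\Lambda(u+v)-\Lambda(u)-\Lambda(v)}=1+\sum_{j,k\ge1}\langle u^{\otimes j},D_{jk}v^{\otimes k}\rangle .$$
Take logarithms and compare the terms of degree $j\ge1$ in $u$ and $k\ge1$ in $v$. We find
$$\frac{\langle\kappa_{j+k},u^{\otimes j}\otimes v^{\otimes k}\rangle}{j!\,k!}=\langle u^{\otimes j},Qv^{\otimes k}\rangle,\qquad
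Q=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{j_1+\dots+j_r=j\\k_1+\dots+k_r=k}}D_{j_1k_1}\otimes\dots\otimes D_{j_rk_r},$$
where all $j_a,k_a$ are positive. Tensor powers span the symmetric tensors. Hence the corresponding flattening of $\kappa_{j+k}$ equals $j!\,k!\,Q$ composed on both sides with the orthogonal projections onto symmetric tensors. Since $\psi\ge1$, Vandermonde's identity gives
$$\|Q\|\le\psi^{j+k-2}\sum_{r\ge1}\frac1r\binom{j-1}{r-1}\binom{k-1}{r-1}
=\frac{\psi^{j+k-2}}j\sum_{r\ge1}\binom jr\binom{k-1}{k-r}
=\psi^{j+k-2}\frac{(j+k-1)!}{j!\,k!},$$
as required.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $T$ be a symmetric tensor of order $k+2$, where $k\ge1$, and let $M$ be the random symmetric matrix $T(H_k(G))$. For every even $p\ge2$,
$$\E\tr M^p\le n\,(kp/2)^{kp/2}\,\|T\|_{\fl}^p .$$
\end{lemma}

\begin{proof}
Expand the trace. The Hermite indices form $p$ blocks of $k$ positions each. By the diagram formula for Wick products~\cite[Theorem~3.12]{Jan}, the expectation is a sum over the perfect matchings of these positions that have no pair inside a block, with matched indices set equal. The number of such matchings is at most $1\cdot3\cdots(kp-1)\le(kp/2)^{kp/2}$.

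Fix a matching. For $0\le a\le p$, let $\mathcal H_a$ be the tensor product of one copy of $\R^n$, for the matrix index, and of one further copy for each pair that joins a block numbered at most $a$ to a later block. In particular, $\mathcal H_0=\mathcal H_p=\R^n$.

The $a$-th copy of $T$ defines an operator $U_a:\mathcal H_{a-1}\to\mathcal H_a$. Its inputs are one matrix index and the pairs ending in block $a$. Its outputs are the other matrix index and the pairs starting in block $a$. On the remaining factors it acts as the identity. At least one index of $T$ lies on each side, so $\|U_a\|\le\|T\|_{\fl}$. The matching contributes $\tr(U_p\cdots U_1)$, whose absolute value is at most $n\|T\|_{\fl}^p$.
\end{proof}

The Gaussian vector satisfies $\E\langle G,\nabla g(G)\rangle=\E\Delta g(G)$. The next proposition shows that $X$ satisfies this identity up to a small \emph{relative} error when $g$ is a smoothed convex function. Expansions of such identities in cumulants go back to Barbour~\cite{Bar}.

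\begin{proposition}\label{prop:stein}
Let $m\ge1$ be an integer, $0<\delta\le1/3$ and $t\ge53\psi^2m/\delta^2$. If $f$ is convex and $1$-Lipschitz and $g=f_t$, then
$$\bigl|\E\langle X,\nabla g(X)\rangle-\E\Delta g(X)\bigr|\le\delta\,\E\Delta g(X)+\eta_m .$$
\end{proposition}

\begin{proof}
Put $s=t/2$, $\rho=3\delta/4$ and $h=f_s$, so that $g=h_s$. Since $64e^2<477$ and $\rho\le1/4$,
\begin{equation}\label{eq:rho}
\frac{2m\psi^2}s\le\Bigl(\frac\rho e\Bigr)^2,\qquad\sum_{k\ge1}\rho^k\le\delta .
\end{equation}

We first expand the gradient of $g$. For $1\le i\le n$ let
$$R_i=\partial_ig-\sum_{k=0}^m\bigl\langle\E\nabla^k\partial_ig(X),A_k\bigr\rangle .$$
By~\eqref{eq:rules}, for symmetric $T$ of order $k$, the mean of $\nabla^j\langle T,A_k\rangle(X)$ is $T$ if $j=k$ and zero otherwise. Hence $\E\nabla^jR_i(X)=0$ for $0\le j\le m$, and $\nabla^mR_i=\nabla^m\partial_ig-\E\nabla^m\partial_ig(X)$. All these functions are smooth and grow at most polynomially. Applying the Poincar\'e inequality $m$ times, entry by entry, gives
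$$\sum_i\E R_i(X)^2\le\psi^{2m}\,\E\bigl|\nabla^{m+1}g(X)-\E\nabla^{m+1}g(X)\bigr|^2 .$$
Let $B=\sup_x|\nabla^{m+2}g(x)|$. The last expectation is at most $\psi^2B^2$ by the Poincar\'e inequality. It is also at most $\E|\nabla^{m+1}g(X)-\nabla^{m+1}g(0)|^2\le nB^2$. By~\eqref{eq:derivatives}, $B^2\le(2m/t)^{m+1}$. The Cauchy--Schwarz inequality and~\eqref{eq:rho} now show that $\mathcal R=\sum_i\E[X_iR_i(X)]$ satisfies
\begin{equation}\label{eq:remainder}
|\mathcal R|\le\sqrt n\,\min\{1,\sqrt n/\psi\}\,(4e)^{-m-1}\le\eta_m/2 .
\end{equation}
Since $\E X=0$, the last identity in~\eqref{eq:rules} gives
$$\E\langle X,\nabla g(X)\rangle=\sum_{k=0}^{m-1}\frac{\langle\kappa_{k+2},\E\nabla^{k+2}g(X)\rangle}{(k+1)!}+\mathcal R .$$

Next we move all but two of the derivatives onto the Gaussian kernel. Put
$$W=\nabla^2h(X+\sqrt sG),\qquad M_k=\frac{s^{-k/2}}{(k+1)!}\,\kappa_{k+2}\bigl(H_k(G)\bigr).$$
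The matrix $W$ is positive semidefinite, $\E\tr W=\E\Delta g(X)$, and $|W|\le s^{-1/2}\le1/\psi$ by~\eqref{eq:derivatives}. Applying~\eqref{eq:hermite} to the entries of $\nabla^2h$, we obtain
\begin{equation}\label{eq:expansion}
\E\langle X,\nabla g(X)\rangle-\E\Delta g(X)=\sum_{k=1}^{m-1}\E\tr(M_kW)+\mathcal R .
\end{equation}

It remains to estimate the matrices $M_k$, and we use a different moment for each degree. Fix $1\le k<m$ and let $p=2\lceil m/k\rceil$, so that $2m\le kp\le4m$. Lemmas~\ref{lem:cumulants} and~\ref{lem:chaos} and~\eqref{eq:rho} give
$$\E\tr M_k^p\le n\Bigl(\frac{2m\psi^2}s\Bigr)^{kp/2}\le n\rho^{kp}e^{-2m}.$$
Write $M_k=M_k'+M_k''$, where $M_k''$ is the part of the spectral decomposition with eigenvalues of modulus greater than $\rho^k$. Then $M_k'$ has operator norm at most $\rho^k$, and
$$\E|M_k''|^2\le\rho^{k(2-p)}\,\E\tr M_k^p\le n\rho^{2k}e^{-2m}.$$
We use the positivity of $W$ for $M_k'$ and the bound on $|W|$ for $M_k''$. This gives
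$$|\E\tr(M_kW)|\le\rho^k\bigl(\E\tr W+\sqrt n\,e^{-m}/\psi\bigr)\le\rho^k\bigl(\E\Delta g(X)+\eta_m\bigr).$$
Summing over $k$ in~\eqref{eq:expansion} and using~\eqref{eq:rho} and~\eqref{eq:remainder} completes the proof.
\end{proof}

\begin{corollary}\label{cor:smooth}
Under the assumptions of Proposition~$\ref{prop:stein}$,
$$\E f\bigl(\sqrt{t+1-\delta}\,G\bigr)-\eta_m\le\E f\bigl(X+\sqrt t\,G\bigr)\le\E f\bigl(\sqrt{t+1+\delta}\,G\bigr)+\eta_m .$$
\end{corollary}

\begin{proof}
Let $v\in\{1-\delta,1+\delta\}$. For $0\le u\le1$ put $t(u)=t+v(1-u^2)$ and $\Phi(u)=\E f_{t(u)}(uX)$. Then $\Phi(0)=\E f(\sqrt{t+v}\,G)$ and $\Phi(1)=\E f(X+\sqrt tG)$.

Fix $0<u<1$ and let $g(x)=f_{t(u)}(ux)/u$. This is the smoothing, with variance $t(u)/u^2\ge t$, of the convex $1$-Lipschitz function $x\mapsto f(ux)/u$. By the heat equation,
$$\Phi'(u)=\E\langle X,\nabla g(X)\rangle-v\,\E\Delta g(X).$$
Proposition~\ref{prop:stein} gives $\Phi'(u)\ge-\eta_m$ if $v=1-\delta$, and $\Phi'(u)\le\eta_m$ if $v=1+\delta$. Integrate over $u$.
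\end{proof}

\section{Convex functions, moments and $L_2$-Sudakov minoration}\label{sec:moments}

We first remove the smoothing from Corollary~\ref{cor:smooth} and then specialize to gauges. The examples that show optimality follow the proofs.

\begin{proof}[Proof of Theorem~$\ref{th:convex}$]
We may assume that $b=1$. Take $\delta=1/3$ and $t=477\psi^2m$, so that $\sqrt{t+4/3}\le22\psi\sqrt m$. Jensen's inequality gives $\E f(X)\le\E f(X+\sqrt tG)$, and the upper estimate follows from Corollary~\ref{cor:smooth}.

For the lower estimate put
$$a=\sqrt{t+2/3},\qquad\varepsilon=a-\sqrt t,\qquad\alpha=\varepsilon/a\in(0,1).$$
Then $\alpha\sqrt t=(1-\alpha)\varepsilon$. Corollary~\ref{cor:smooth}, applied to $x\mapsto f(\alpha x)/\alpha$, and the convexity of $f$ give
$$\E f(\varepsilon G)\le\E f\bigl(\alpha X+(1-\alpha)\varepsilon G\bigr)+\alpha\eta_m\le\alpha\,\E f(X)+(1-\alpha)\,\E f(\varepsilon G)+\alpha\eta_m .$$
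Thus $\E f(\varepsilon G)\le\E f(X)+\eta_m$. Since $\varepsilon\ge1/(3a)\ge1/(66\psi\sqrt m)$, the monotonicity of $r\mapsto\E f(rG)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
Let $b$ be the Lipschitz constant of $\phi$, and suppose that $m$ satisfies
\begin{equation}\label{eq:choice}
132\,\psi\sqrt m\;b\,\eta_m\le\E\phi(G).
\end{equation}
Theorem~\ref{th:convex} and homogeneity then give
$$\frac{\E\phi(G)}{132\,\psi\sqrt m}\le\E\phi(X)\le23\,\psi\sqrt m\;\E\phi(G).$$
By Lemma~\ref{lem:gauge} we have $b\le2\sqrt5\,\psi\,\E\phi(X)$, and therefore
$$\|\phi(G)\|_q\le\E\phi(G)+C\sqrt q\,b\le C\psi\sqrt{m+q}\;\E\phi(X).$$
Similarly, \eqref{eq:conc} and~\eqref{eq:gauss} give
$$\|\phi(X)\|_q\le\E\phi(X)+C\psi qb\le C\psi\sqrt{m+q}\;\|\phi(G)\|_q .$$

It remains to choose $m$. Note that $\sqrt m\,e^{-m}\le e^{-m/2}$. The bounds $\eta_m\le ne^{-m}/\psi$ and $b\le\sqrt{2\pi}\,\E\phi(G)$ show that~\eqref{eq:choice} holds for $m=\lceil2\ln n+12\rceil$. This proves~(i) and~(ii). The bound $\eta_m\le\sqrt n\,e^{-m}$ shows that~\eqref{eq:choice} also holds for $m=\lceil\ln(\psi^2n/k_*(\phi))+10\rceil$, which proves~(iii).
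\end{proof}

To see that the estimates are sharp, fix $\Psi\ge2$ and put $\beta=4/\Psi^2$. Let $E_1,\ldots,E_n$ be independent standard exponential variables, and let $\xi_i=(E_i-\ln(1/\beta))_+$. Each $\xi_i$ has mean $\beta$ and variance $v=2\beta-\beta^2\in[\beta,2\beta]$. The vector $X$ with coordinates
\begin{equation}\label{eq:example}
X_i=(\beta-\xi_i)/\sqrt v
\end{equation}
is isotropic, and $\psi(X)\le2/\sqrt v\le\Psi$. For $\phi(x)=\max_i(x_i)_+$ we have $\phi(X)\le2/\Psi$ almost surely, whereas $\|\phi(G)\|_q$ has order $\sqrt{\ln(en)+q}$. Hence part~(i) is optimal for all $n$, $q$ and $\Psi\ge2$.

The same vector shows that part~(ii) is optimal when $u=\ln(en)+q\ge4\ln\Psi$. Indeed, in that range
$$\PP\{\max_i\xi_i>u/2\}\ge\tfrac12\min\{1,n\beta e^{-u/2}\}\ge\tfrac12e^{-1-q},$$
so that $\|\phi(-X)\|_q\ge c\Psi u$.

\begin{proof}[Proof of Corollary~$\ref{cor:Sudakov}$]
Both $X$ and $G$ are centered, so we may translate $T$ and assume that $0\in T$. Then $\phi(x)=\sup_{t\in T}\langle t,x\rangle$ is a gauge. Sudakov's inequality~\cite{Sud} states that $\varepsilon\sqrt{\ln N(T,\varepsilon B_2^n)}\le C\,\E\phi(G)$, and Theorem~\ref{th:main}(i) with $q=1$ gives the bound on $C_X$. For the lower bound take the vector~\eqref{eq:example} and $T=\{0,e_1,\ldots,e_n\}$. Then $N(T,\frac13B_2^n)=n+1$, while the expected supremum is at most $2/\Psi$.
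\end{proof}

\paragraph{Discrete distributions.}
A nonconstant vector with finite support has $\psi(X)=\infty$. The freedom to take $\delta$ small in Corollary~\ref{cor:smooth} lets us treat such vectors too, at the cost of a worse dependence on the Poincar\'e constant.

\begin{proposition}\label{prop:discrete}
Let $X$ be isotropic, and assume that $\psi(X+aG)\le\Psi$ for some $a\ge0$. Then parts~{\rm(i)} and~{\rm(ii)} of Theorem~$\ref{th:main}$ hold with $\Psi^4$ in place of $\psi$.
\end{proposition}

\begin{proof}
Put $r=\sqrt{1+a^2}$ and $X'=(X+aG)/r$. Then $X'$ is isotropic and $1\le\psi(X')\le\Psi/r$. Jensen's inequality gives $\|\phi(X)\|_q\le r\|\phi(X')\|_q$, which yields~(ii).

For~(i), apply Corollary~\ref{cor:smooth} to $X'$ with $\delta=1/(3r^2)$ and $t=477\Psi^2r^2m$, and multiply by $r$. With $\tau=a^2+r^2t$, the subadditivity of $\phi$ gives
$$\sqrt{\tau+2/3}\;\E\phi(G)-rb\sqrt n\,e^{-m}\le\E\phi(X+\sqrt\tau G)\le\E\phi(X)+\sqrt\tau\,\E\phi(G).$$
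Since $\tau+2/3\le478\Psi^6m$, it follows that
$$\frac{\E\phi(G)}{66\Psi^3\sqrt m}\le\E\phi(X)+\Psi b\sqrt n\,e^{-m}.$$
For $m=\lceil C\ln(e\Psi n)\rceil$ the last term is absorbed by~\eqref{eq:gauss}, and we get $\E\phi(G)\le C\Psi^4\sqrt{\ln(en)}\,\E\phi(X)$. Finally, $\E\langle X,\theta\rangle^4\le r^4\E\langle X',\theta\rangle^4\le5\Psi^4$ for unit $\theta$. Lemma~\ref{lem:gauge} therefore gives $b\le C\Psi^2\,\E\phi(X)$, and~\eqref{eq:gauss} extends the estimate to all $q\ge1$.
\end{proof}

For example, let $Y$ take values in $\{-1,1\}^n$. Assume that its covariance matrix $\Sigma$ is at least $\chi^{-1}I$, and that every exponential tilt of its law has covariance at most $\chi I$. Since $|Y|$ is constant, the law of $Y$ given $Y+\sqrt{2\chi}\,G$ is such a tilt. The density $e^{-V}$ of $Y+\sqrt{2\chi}\,G$ therefore satisfies
$$\nabla^2V\succeq\frac{I}{2\chi}-\frac{\chi I}{4\chi^2}=\frac I{4\chi},$$
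and $\psi(Y+\sqrt{2\chi}\,G)^2\le4\chi$ by the Bakry--\'Emery criterion. Put $X=\Sigma^{-1/2}(Y-\E Y)$. Applying $\Sigma^{-1/2}$ and adding an independent Gaussian vector with covariance $2\chi^2I-2\chi\Sigma^{-1}$, we get $\psi(X+\sqrt2\chi G)^2\le6\chi^2$. Thus Proposition~\ref{prop:discrete} applies to $X$, with constants depending only on $\chi$.

\section{Small balls and negative moments of log-concave vectors}\label{sec:negative}

We now apply Theorem~\ref{th:convex} to the distance from a convex body and convert the result into an estimate of measure. In this section $D$ denotes an origin symmetric convex body.

\begin{lemma}\label{lem:dist}
If $X$ is isotropic and log-concave and $\sigma\ge C$, then
\begin{align}
\E\dist(X/\sigma,D)^2&\le\E\dist(G,D)^2+ne^{-c\sigma^2},\label{eq:dist1}\\
\E\dist(G,D)^2&\le\E\dist(\sigma X,D)^2+ne^{-c\sigma^2}.\label{eq:dist2}
\end{align}
\end{lemma}

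\begin{proof}
With $C_0$ from Lemma~\ref{lem:external}(1), put $m=\lfloor\sigma^2/(66C_0)^2\rfloor$ and $R=\sqrt n\,e^{m/2}$. The function
$$f(x)=\dist(x,D)^2-\bigl(\dist(x,D)-R\bigr)_+^2$$
is convex and $2R$-Lipschitz, and $0\le\dist(x,D)^2-f(x)\le|x|^4/R^2$. Theorem~\ref{th:convex}, applied to $f(\cdot/\sigma)$ and to $f(\sigma\,\cdot)$, shows that $\E f(X/\sigma)-\E f(G)$ and $\E f(G)-\E f(\sigma X)$ are both at most $2\sigma ne^{-m/2}$. Since $\E|X|^4$ and $\E|G|^4$ are at most $Cn^2$, the total error is at most $C\sigma ne^{-m/2}$. For $\sigma\ge C$ this is at most $ne^{-c\sigma^2}$.
\end{proof}

The next lemma is an averaged form of the classical argument that relates Gaussian small balls to covering numbers; compare Kuelbs and Li~\cite{KuLi}.

\begin{lemma}\label{lem:measure}
If $Y$ is centered and has a log-concave density, then
$$\ln\PP\{Y\in4D\}\ge\ln\gamma(D)-\tfrac12\,\E\dist(Y,D)^2 .$$
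\end{lemma}

\begin{proof}
Write $Y=U+V$, where $U$ is the point of $D$ nearest to $Y$. Put $h(v)=\PP\{V\in v+2D\}$, and note that $h(V)>0$ almost surely. If $v\in y+D$, then $h(v)\ge\PP\{V\in y+D\}$. Hence $\E[\mathbf 1_{\{V\in y+D\}}/h(V)]\le1$ for every $y$. Integrating with respect to $d\gamma(y)$ gives $\E[\gamma(V+D)/h(V)]\le1$. By symmetry of $D$ we have $\gamma(v+D)\ge e^{-|v|^2/2}\gamma(D)$, so Jensen's inequality yields
$$\E\ln h(V)\ge\E\ln\gamma(V+D)\ge\ln\gamma(D)-\tfrac12\E|V|^2 .$$
The function $w(x)=\ln\PP\{Y\in x+4D\}$ is concave, by log-concavity. Since $U$ takes values in $D$, we also have $w(Y)\ge\ln h(V)$. Therefore $w(0)\ge\E w(Y)\ge\E\ln h(V)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:negative}{\rm(i)}$]
We start with~\eqref{eq:ball1}. Put $\ell=\ln\gamma(eK)-\ln\gamma(K)$. A change of variables gives
$$\frac d{du}\ln\gamma(e^uK)=n-\E\bigl[|G|^2\,\big|\,G\in e^uK\bigr].$$
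By the mean value theorem this derivative equals $\ell$ at some $u\in(0,1)$. Let $F$ be the map of Lemma~\ref{lem:external}(3) for the body $e^uK$. Then $\E F(G)=0$, $\E|F(G)|^2=n-\ell$ and $0\preceq\nabla F\preceq I$ almost everywhere. The Gaussian Poincar\'e inequality and integration by parts give
$$\E|F(G)|^2\le\E|\nabla F(G)|^2\le\E\tr\nabla F(G)=\E\langle G,F(G)\rangle .$$
Consequently,
$$\E\dist(G,eK)^2\le\E|G-F(G)|^2\le n-\E|F(G)|^2=\ell .$$
Lemma~\ref{lem:measure}, with $Y=X/\sigma$ and $D=eK$, and~\eqref{eq:dist1} now yield
$$\ln\PP\{X\in4e\sigma K\}\ge\ln\gamma(eK)-\frac\ell2-ne^{-c\sigma^2}\ge\ln\gamma(K)-ne^{-c\sigma^2}.$$
This is~\eqref{eq:ball1}.

For~\eqref{eq:ball2}, suppose first that a body $D$ contains the support of some isotropic log-concave vector. By~\eqref{eq:dist2}, $\E\dist(G,\sigma D)^2\le ne^{-c\sigma^2}$ for $\sigma\ge C$. Lemma~\ref{lem:measure}, applied to the vector $8G$ and the body $8\sigma D$, gives
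$$\ln\gamma(4\sigma D)\ge\ln\gamma(8\sigma D)-32ne^{-c\sigma^2}.$$
We add these inequalities for $\sigma,2\sigma,4\sigma,\ldots$. Since $\gamma(rD)\to1$ as $r\to\infty$, after adjusting the constants we obtain
\begin{equation}\label{eq:support}
\gamma(\sigma D)\ge\exp\bigl(-ne^{-c\sigma^2}\bigr),\qquad\sigma\ge C .
\end{equation}

Now let $K$ be arbitrary; we may assume that $\PP\{X\in K\}>0$. Let $Z$ have the law of $X$ conditioned on $K$. It is log-concave, with mean $z\in K$ and an invertible covariance matrix $\Sigma$, whose eigenvalues we denote by $s_1^2,\ldots,s_n^2$. The isotropic vector $\Sigma^{-1/2}(Z-z)$ takes values in $2\Sigma^{-1/2}K$, so~\eqref{eq:support} gives
\begin{equation}\label{eq:Sigma}
\PP\{\Sigma^{1/2}G\in2\sigma K\}\ge\exp\bigl(-ne^{-c\sigma^2}\bigr).
\end{equation}

We claim that, for a sufficiently small absolute constant $\beta>0$,
\begin{equation}\label{eq:det}
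\PP\{X\in K\}\le\prod_{i:\,s_i<\beta}\frac{s_i}\beta .
\end{equation}
Let $E$ be spanned by the eigenvectors with $s_i<\beta$, and let $d=\dim E$. There is nothing to prove if $d=0$. Otherwise, by Markov's inequality, the projection of $Z$ onto $E$ lies with probability at least $1/2$ in an ellipsoid with semiaxes $\sqrt{2d}\,s_i$. Its volume is at most $C^d\prod_{s_i<\beta}s_i$. The projection of $X$ lies in this ellipsoid with probability at least $\frac12\PP\{X\in K\}$, and its density is at most $C^d$ by Lemma~\ref{lem:external}(2). This proves~\eqref{eq:det} with $\beta=1/(2C^2)$.

Let $\widetilde\Sigma$ be obtained from $\Sigma$ by replacing each $s_i$ with $\max\{s_i,\beta\}$. The density of $\widetilde\Sigma^{1/2}G$ is at least $\prod_{s_i<\beta}(s_i/\beta)$ times the density of $\Sigma^{1/2}G$. Since $\widetilde\Sigma\succeq\beta^2I$, Anderson's inequality, \eqref{eq:det} and~\eqref{eq:Sigma} give
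$$\PP\{\beta G\in2\sigma K\}\ge\PP\{\widetilde\Sigma^{1/2}G\in2\sigma K\}\ge\PP\{X\in K\}\exp\bigl(-ne^{-c\sigma^2}\bigr).$$
This is~\eqref{eq:ball2} with $\lambda=2\sigma/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:negative}{\rm(ii)}$]
Take $\lambda=C\sqrt{\ln(en/q)}$, with $C$ so large that part~(i) applies and $ne^{-c\lambda^2}\le q$. Applying~\eqref{eq:ball1} to the balls of $\phi$, we get
$$\E\phi(X)^{-q}=\lambda^{-q}\int_0^\infty qr^{-q-1}\,\PP\{\phi(X)\le\lambda r\}\,dr\ge(e\lambda)^{-q}\,\E\phi(G)^{-q}.$$
This is the upper estimate. The lower estimate follows in the same way from~\eqref{eq:ball2}.
\end{proof}

The cube and the product exponential measure show that both factors are needed for $1\le q\le n/2$. Let $\phi=\|\cdot\|_\infty$ and $N=n/(2q)$, and let $\mathcal E$ have independent symmetric exponential coordinates of variance one. Consider either $Y=G$ with $r_0=\sqrt{\ln(en/q)}$, or $Y=\mathcal E$ with $r_0=\ln(en/q)$. In both cases $\PP\{|Y_1|>r\}\ge c/\sqrt N$ for $r\le cr_0$, and for such $r$
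$$\PP\{|Y_1|\le r\}^N\le2r\,e^{-c(N-1)/\sqrt N}\le Cr/r_0 .$$
Hence $\PP\{\phi(Y)\le r\}\le(Cr/r_0)^{2q}$ for every $r>0$, and integration gives $\|\phi(Y)\|_{-q}\ge cr_0$. In the other direction, $\PP\{\phi(G)\le C\sqrt{\ln(en/q)}\}\ge e^{-q}$. Thus $\|\phi(G)\|_{-q}$ has order $\sqrt{\ln(en/q)}$. By contrast, $\|\phi(\mathcal E)\|_{-q}\ge c\ln(en/q)$, and $\|\phi(X)\|_{-q}\le\sqrt3$ when $X$ is uniform on $[-\sqrt3,\sqrt3]^n$.

\medskip
\noindent{\bf Keywords:} Poincar\'e inequality, Gaussian comparison, Sudakov minoration, cumulants, negative moments, log-concave random vectors.

\smallskip
\noindent{\bf 2020 Mathematics Subject Classification:} Primary 60E15; Secondary 52A23, 46B09.

\end{document}
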